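# Multiscale weights beyond quartic growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jambulapati, Lee, Liu, and Sidford sparsify generalized linear models using a multiscale version of Lewis weights. For losses that grow at most like $|z|^u$ with $u<4$, a contraction argument shows that these weights can be computed from crude leverage scores, are unique up to constants, and change slowly with the scale. We determine which of the three properties survive when the contraction fails. The first holds for every $u$, the second exactly when $u<4$, and the third exactly when $u\le 4$.

For $u>4$, the quadratic forms of two approximate weights in $\mathbb R^n$ can differ by a factor of $n^{1-4/u}$, and this is sharp up to logarithms. Despite this instability, we compute $(1+\varepsilon)$-estimates of the $\ell_p$ Lewis weights of a matrix $A$ in time $\tilde O_p(\varepsilon^{-2}(\mathsf{nnz}(A)+n^{\omega+1}))$ for every $p\ge4$.

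## 1 Introduction

To sparsify a sum $F(x)=f_1(\langle a_1,x\rangle)+\dots+f_m(\langle a_m,x\rangle)$ by sampling, one needs a score for each term. For $f_i(z)=|z|^p$, the standard scores are the Lewis weights [Lew78, CP15]. They were extended to inhomogeneous losses in [JLLS23], as follows.

Let $A\in\mathbb R^{m\times n}$ have rank $n$ and nonzero rows $a_1,\dots,a_m$. For a positive vector $w\in\mathbb R^m$ and a scale $s>0$, write
$$
M_w:=\sum_{i} w_ia_ia_i^\top,\qquad \tau_i(w):=a_i^\top M_w^{-1}a_i,\qquad \varphi_s(w)_i:=\frac{f_i(\sqrt{\tau_i(w)})}{s\,\tau_i(w)} .
$$
The leverage scores are $\sigma_i(w):=w_i\tau_i(w)$. We measure distances by $d(w,w'):=\max_i|\log (w_i/w_i')|$.

The vector $w$ is an *$\alpha$-approximate weight at scale $s$* if $d(w,\varphi_s(w))\le\log\alpha$. It is *exact* if $w=\varphi_s(w)$. An *$\alpha$-approximate weight scheme* consists of $\alpha$-approximate weights $w^{(j)}$ at consecutive scales $2^j$ that satisfy $w^{(j+1)}\le\alpha w^{(j)}$.

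If the losses grow no faster than $|z|^u$ for some $u<4$, then $\varphi_s$ contracts $d$ up to an additive constant. This has three consequences:

- A few rounds of low-accuracy leverage scores produce an approximate weight.
- Any two approximate weights at one scale agree up to a constant factor.
- Weight schemes exist with $\alpha$ independent of the dimension.

For $u\ge4$, [JLLS23] proves that approximate weights still exist, but obtains none of these consequences. Such growth occurs, for instance, in the Bregman divergences of $\ell_p$ regression with $p\ge4$. We ask whether the exponent $4$ is a feature of the weights themselves or only of the contraction argument. The answer is different for each of the three properties.

| | $u<4$ | $u=4$ | $u>4$ |
|---|---|---|---|
| Computable from $\tilde O(1)$ rounds of crude leverage scores | yes | yes | yes |
| Largest ratio between the forms $M_w$ of two approximate weights | $O(1)$ | $e^{\Theta(\sqrt{\log n})}$ | $n^{1-4/u}$, up to logarithms |
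| Dimension-free weight schemes | yes | yes | no |

The first column comes from [CP15, JLLS23]. We prove the other two.

### 1.1 Hypotheses and results

Only the values of the losses on $(0,\infty)$ matter. We assume that these values are positive, and that for some $0<\theta\le u$ and $C\ge1$,
$$
C^{-1}\lambda^\theta\le \frac{f_i(\lambda z)}{f_i(z)}\le C\lambda^u\qquad\text{for all } z>0,\ \lambda\ge1. \tag{H}
$$
Implicit constants may depend on $\theta,u,C$, and $\tilde O$ also hides powers of $\log(m/\varepsilon)$. Running times count real arithmetic operations. We write $\omega$ for the exponent of matrix multiplication and $\mathcal T_{\rm eval}$ for the cost of evaluating one loss.

**Theorem 1.1 (Computation).** *Assume (H), with any finite $u$. Given $s>0$, $0<\varepsilon<\frac12$, and points $z_i$ with $f_i(z_i)\asymp s$, one can compute, with high probability, an $\alpha$-approximate weight at scale $s$. Here $\alpha=1+\varepsilon$ if $C=1$, and $\alpha=O(1)$ in general.*

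*The algorithm uses $\tilde O(1)$ leverage score computations, each with a permitted relative error of order $\varepsilon/\log(m/\varepsilon)$. It runs in time*
$$\tilde O\big(\varepsilon^{-2}(\mathsf{nnz}(A)+n^\omega)+m\mathcal T_{\rm eval}\big).$$

Let $\Delta(w,w')$ be the least $\Delta$ such that $\Delta^{-1}M_w\preceq M_{w'}\preceq\Delta M_w$.

**Theorem 1.2 (Uniqueness).** *Assume (H) with $u\ge4$, and let $n\ge3$. Any two $\alpha$-approximate weights at the same scale satisfy*
$$
\Delta(w,w')\le\begin{cases}\exp\big(O_\alpha(\sqrt{\log n})\big)&\text{if }u=4,\\ n^{1-4/u}(\log n)^{O_\alpha(1)}&\text{if }u>4.\end{cases}
$$
*Conversely, let $f_i(z)=z^u$ and $0<\varepsilon<\frac12$. There is a matrix with $m\le3n$ that has an exact weight $w$ and an $e^\varepsilon$-approximate weight $w'$ at scale $1$ with*
$$
\Delta(w,w')\ge\begin{cases}\exp\big(\Omega_\varepsilon(\sqrt{\log n})\big)&\text{if }u=4\text{ and }n\ge n_0(\varepsilon),\\ n^{1-4/u}(\varepsilon/\log n)^{O(1)}&\text{if }u>4.\end{cases}
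$$

**Theorem 1.3 (Weight schemes).**

1. *If (H) holds with $u\le4$, there is an $O(1)$-approximate weight scheme over all scales $2^j$, $j\in\mathbb Z$.*
2. *For every $u>4$ there is $c>0$ such that the following holds for all large $n$. Some instance in $\mathbb R^n$, in which every loss is a multiple of $z^2$ or of $z^u$, has no $\alpha$-approximate weight scheme over all scales with $\alpha\le \exp(c\sqrt{\log n})$. This remains true if the inequality between consecutive scales is replaced by $w^{(j)}\le\alpha w^{(j+1)}$.*

We do not determine the best $\alpha$ for schemes when $u>4$. Theorem 1.2, applied to consecutive scales, bounds it by $n^{(u-2)(u-4)/(2u)}(\log n)^{O(1)}$.

### 1.2 Fast Lewis weights

For $f_i(z)=z^p$ and $s=1$, the exact weight $w^*$ is unique [CP15]. The numbers $\sigma_i(w^*)=\tau_i(w^*)^{p/2}$ are the $\ell_p$ Lewis weights of $A$. Theorem 1.2 describes how they respond to a rescaling of the rows.

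**Corollary 1.4.** *Fix $p>4$. Multiplying the rows of $A$ by factors in $[\frac12,2]$ changes each Lewis weight by a factor of at most $n^{p/2-2}(\log n)^{O(1)}$. For some $A$, factors in $[e^{-\varepsilon},e^\varepsilon]$ change a Lewis weight by a factor of at least $n^{p/2-2}(\varepsilon/\log n)^{O(1)}$.*

Such a rescaling changes every $\tau_i(w)$ by a factor of $1+O(\varepsilon)$. An algorithm that sees $A$ only through leverage scores with adversarial relative error $n^{-o(1)}$ therefore cannot estimate the Lewis weights to within a constant. With access to the rows, however, the high-accuracy work can be confined to a small sample.

**Theorem 1.5.** *For every $p\ge4$ and $0<\varepsilon<\frac12$, all the $\ell_p$ Lewis weights of $A$ can be estimated to within a factor $1+\varepsilon$, with high probability, in time*
$$\tilde O_p\big(\varepsilon^{-2}(\mathsf{nnz}(A)+n^{\omega+1})\big).$$

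### 1.3 Discussion of earlier work

**Algorithms.** For general losses, the algorithm of [JLLS23] requires $u<4$. For $\ell_p$ with $p\ge 4$, polylogarithmically many crude leverage score computations give *one-sided* approximate weights [JLS22], building on [CCLY19]. The two-sided algorithms of [LS19, AGS24] tolerate approximate scores, but their number of iterations is polynomial in $n$.

The methods of [FLPS22, GSZ26, Pad26] reach high precision in few iterations. To our knowledge, their analyses need leverage scores that are exact or have inverse-polynomial error. Cohen and Peng [CP15] give an input-sparsity algorithm for $p\ge4$ with an additive term $n^{p/2+O(1)}$. In Theorem 1.5 the exponent does not depend on $p$.

**Stability.** Cohen and Peng show that rescaling the rows by $e^{\pm\varepsilon}$ changes the Lewis weights by a factor of $e^{O_p(\varepsilon)}$ when $p<4$, and by $e^{O_p(\varepsilon\sqrt n)}$ in general. Corollary 1.4 shows that some power of $n$ is needed in this exponent for every $p>4$. It also gives the sharp answer for perturbations of constant size.

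**Borrowed ideas.** Alternating descent steps with steps that restore a one-sided condition follows [FLPS22]. Storing weights implicitly, as a short history of matrices, appears in [AG23, WY24]. The moment recursion in Section 3.1 is modeled on Moser iteration.

### 1.4 Families of potentials and amplification

**The algorithm.** By Theorem 1.2, crude leverage scores cannot lead us to any particular weight. Every approximate weight, though, is the exact minimizer of a convex potential in which the losses have been slightly rescaled. A step that ignores the rows with small error decreases *all* of these potentials at once.

We run such steps for a short time and then widen the tolerance a little. The analysis then switches to the potential that best fits the current point. Each phase halves the weighted error outside the tolerance, so logarithmically many phases suffice.

**The obstruction.** Put $\kappa:=u/2-1$. For the loss $z^u$, the fixed-point equation reads $w_i=\tau_i^\kappa$. Consider rows whose values $\tau_i$ are determined by one block of coordinates, and whose weights determine $M_w$ on a second block. A logarithmic error $t$ on the first block then becomes an error $-\kappa t$ on the second.

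This arrangement can persist only if the first block is larger than the second by a factor $e^{(1+\kappa)|t|}$. Summing a geometric series, an error $T$ at the end of such a chain costs dimension $\exp(\frac{\kappa+1}{\kappa-1}T)$. This explains the exponent $\frac{\kappa-1}{\kappa+1}=1-\frac4u$.

### 1.5 Preliminaries

Operations on vectors and inequalities between them are coordinatewise. A positive function $g$ has *slopes in $[a,b]$* if $\lambda^a\le g(\lambda z)/g(z)\le\lambda^b$ for all $z>0$ and $\lambda\ge1$. The *residual* of row $i$ is $r_i:=\log(\varphi_s(w)_i/w_i)$.

We use the standard facts that $\sum_i\sigma_i(w)=n$, that $\sigma_i(w)\le1$, and that $w_ia_ia_i^\top\preceq\sigma_i(w)M_w$. The map $\tau$ reverses order and satisfies $\tau(\lambda w)=\tau(w)/\lambda$. Hence it is $1$-Lipschitz for $d$.

**Lemma 1.6** ([SS11, CLM+15]). *With high probability, one can compute $\tilde\tau$ with $d(\tilde\tau,\tau(w))\le\eta$ in time $\tilde O(\eta^{-2}(\mathsf{nnz}(A)+n^\omega))$. Moreover, suppose that $O(\eta^{-2}n\log m)$ terms of $M_w$ are sampled in proportion to constant-factor estimates of $\sigma(w)$ and reweighted. With high probability, their sum $Q$ satisfies $e^{-\eta}M_w\preceq Q\preceq e^\eta M_w$.*

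The following comparison is used in both Section 2 and Section 3.

**Lemma 1.7.** *Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $M_w^{-1}M_{w'}$. For every convex $\phi:(0,\infty)\to\mathbb R$,*
$$
\sum_i\sigma_i(w)\,\phi\Big(\frac{\tau_i(w')}{\tau_i(w)}\Big)\le\sum_k\phi(1/\mu_k), \tag{1.1}
$$
$$
\sum_k\phi(\mu_k)\le\sum_i\sigma_i(w)\,\phi(w_i'/w_i). \tag{1.2}
$$

*Proof.* Choose coordinates in which $M_w=I$ and $M_{w'}=\mathrm{diag}(\mu)$. The matrix $S_{ik}:=w_ia_{ik}^2$ has row sums $\sigma_i(w)$ and column sums $1$. Moreover,
$$
\frac{\tau_i(w')}{\tau_i(w)}=\sum_k\frac{S_{ik}}{\sigma_i(w)}\cdot\frac1{\mu_k},\qquad \mu_k=\sum_iS_{ik}\frac{w_i'}{w_i}.
$$
Apply Jensen's inequality to each of these averages and sum. ∎

## 2 Computing approximate weights

We first reduce Theorem 1.1 to the case $C=1$. If $C>1$, interpolate $\log f_i$ linearly in $\log z$ between consecutive integer powers of $(2C)^{2/\theta}$. The new function is within a constant factor of $f_i$ and has slopes in $[\theta/2,u+\theta/2]$. Each of its values costs two evaluations of $f_i$.

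So assume that $C=1$. After $O(1)$ bisection steps we have $f_i(z_i)\in[s/2,s]$. Replace $a_i$ by $a_i/z_i$ and $f_i(z)$ by $f_i(z_iz)/s$, which multiplies $w_i$ by $z_i^2$ and preserves residuals. We may now assume that
$$s=1\qquad\text{and}\qquad \tfrac12\le f_i(1)\le1 .$$

### 2.1 A family of potentials

The function $f_i(\sqrt\tau)/\tau$ need not be monotone in $\tau$. We remove this difficulty by a change of variables. Put $q:=\min(\theta/2,2)$ and $L:=u/q\ge2$.

**Lemma 2.1.** *For every positive vector $v$ there is a unique $w=w(v)$ with $w=v\,\tau(w)^{q/2-1}$. Define*
$$y(v):=\tau(w(v))^{q/2},\qquad \Lambda(v):=\tfrac q2\log\det M_{w(v)},$$
*so that $v_iy_i(v)=\sigma_i(w(v))$. Then:*

1. *The map $y$ reverses order, and $y(\lambda v)=y(v)/\lambda$.*
2. *For all $v,v'$, with $y=y(v)$,*
$$\sum_iv_iy_i\log\frac{v_i'}{v_i}\ \le\ \Lambda(v')-\Lambda(v)\ \le\ \sum_iy_i(v_i'-v_i).\tag{2.1}$$
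3. *One can compute $y(v)$ to within $\eta$ in the metric $d$ using $O(\log(\eta^{-1}\log m))$ leverage score computations, each with a permitted relative error of order $\eta$.*

*Proof.* The map $\mathcal T_v(x):=\tau(v\,x^{q/2-1})$ contracts $d$ by the factor $1-q/2$. It is the iteration of [CP15] for $\ell_q$. Its unique fixed point gives $w(v)$.

This map preserves order in $x$ and reverses order in $v$, so its fixed point reverses order in $v$. The scaling identity follows by substitution.

For (2.1), let primes denote quantities at $v'$. Apply (1.1) with $\phi=-\log$, and then again with the two weights exchanged. This gives
$$
\sum_i\sigma_i\log\frac{y_i}{y_i'}\le\Lambda(v')-\Lambda(v)\le\sum_i\sigma_i'\log\frac{y_i}{y_i'} .
$$
The left side equals $\sum_i\sigma_i\log(\sigma_i/\sigma_i')+\sum_i\sigma_i\log(v_i'/v_i)$. The first of these sums is nonnegative, because $\sigma$ and $\sigma'$ both sum to $n$. The right side is at most $\sum_i\sigma_i'(y_i/y_i'-1)=\sum_iy_i(v_i'-v_i)$.

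For the last part, it suffices to start the iteration within distance $O(\log m)$ of the fixed point. Take $w^0:=v^{2/q}$, so that $w=w^0\sigma^{1-2/q}\ge w^0$. The rows with $\sigma_i\le1/(2m)$ contribute at most $\frac12M_w$ to $M_w$. Therefore
$$M_{w^0}\preceq M_w\preceq2(2m)^{2/q-1}M_{w^0},$$
and an estimate of $\tau(w^0)$ is a suitable starting point. ∎

The function $\chi_i(y):=f_i(y^{1/q})/y$ has slopes in $[1,L-1]$. Its inverse $h_i$ therefore has slopes in $[1/L,1]$. The residual of $w(v)$ is
$$
r_i(v)=\log\frac{\chi_i(y_i(v))}{v_i},\qquad\text{so that}\qquad y_i(v)=h_i(e^{r_i(v)}v_i).
$$

For $\xi\in\mathbb R^m$, define the potential
$$
\Phi_\xi(v):=\sum_i\int_0^{v_i}h_i(e^{\xi_i}z)\,dz-\Lambda(v).
$$
For a tolerance $t\ge0$, we measure the residuals that lie below $-t$ by
$$
V_t(v):=\sum_i\beta_i^t\,(\rho_i^t)^2,\qquad \beta_i^t:=v_ih_i(e^{-t}v_i),\qquad \rho_i^t:=\min\{1,(-r_i(v)-t)_+\}.
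$$
The algorithm never evaluates $\Phi_\xi$ or $V_t$.

**Lemma 2.2.** *If $r(v)\le t$, then there is $\xi$ with $\|\xi\|_\infty\le t$ such that $\Phi_\xi(v)-\inf\Phi_\xi\le V_t(v)$.*

*Proof.* Take $\xi_i:=\max(r_i,-t)$. By the upper bound in (2.1),
$$
\Phi_\xi(v)-\Phi_\xi(v')\le\sum_i\int_{v_i'}^{v_i}\big(h_i(e^{\xi_i}z)-y_i\big)\,dz .
$$
The $i$th integrand increases in $z$ and vanishes at $e^{r_i-\xi_i}v_i\le v_i$. If $r_i\ge-t$, the integral is therefore at most $0$. Otherwise it is at most
$$
v_i(1-e^{r_i+t})\big(h_i(e^{-t}v_i)-h_i(e^{r_i}v_i)\big)\le\beta_i^t(1-e^{r_i+t})^2\le\beta_i^t(\rho_i^t)^2 .\qquad∎
$$

### 2.2 The algorithm

Fix a small $\eta>0$. Before each step, use Lemma 2.1 to compute $\tilde r$ with $\|\tilde r-r(v)\|_\infty\le\eta$. There are two kinds of step at tolerance $t$:
$$
\begin{aligned}
\textsf{Raise:}&\qquad \log v_i\leftarrow\log v_i+\tfrac1{4L}(\tilde r_i-t-\eta)_+ ,\\
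\textsf{Lower:}&\qquad \log v_i\leftarrow\log v_i-\tfrac1{4L}\min\{1,(-\tilde r_i-t-\eta)_+\}.
\end{aligned}
$$
A *cycle* consists of one Lower step followed by $\lceil4L\log(1/\eta)\rceil$ Raise steps.

> **Algorithm 1.** Start with $v=(1,\dots,1)$ and $t=0$, and put $H:=\lceil32L^2\rceil$. Repeat the following *phase* $J$ times.
>
> 1. Choose $k$ uniformly from $\{0,\dots,H-1\}$.
> 2. Perform $k$ cycles at tolerance $t$.
> 3. Increase $t$ by $3\eta$.
>
> Return an estimate $\hat w$ of $\varphi_1(w(v))$.

In the analysis we assume that all estimates meet their error bounds. Formally, we replace any failed estimate by the exact value, which changes the run only with small probability.

**Lemma 2.3 (Simultaneous descent).** *Let $\|\xi\|_\infty\le t$. A Raise step does not increase $\Phi_\xi$. A Lower step from $v$ decreases $\Phi_\xi$ by at least $V_{t+3\eta}(v)/(16L^2)$.*

*Proof.* Suppose that $\log v_i$ changes by $\delta_i$. By the lower bound in (2.1), the change in $\Phi_\xi$ is at most
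$$
\sum_i\int_0^{\delta_i}v_i\Big(e^xh_i(e^{\xi_i+x}v_i)-h_i(e^{r_i}v_i)\Big)\,dx. \tag{2.2}
$$
In a Raise step, $0\le\delta_i\le(r_i-t)_+/(4L)$. For $0<x\le\delta_i$, the slope bounds on $h_i$ give
$$e^xh_i(e^{\xi_i+x}v_i)\le h_i(e^{t+(L+1)x}v_i)\le h_i(e^{r_i}v_i).$$
Thus (2.2) is nonpositive.

In a Lower step, $\rho_i^{t+3\eta}\le4L|\delta_i|\le\rho_i^t$. If $\delta_i\le x<0$, then
$$
v_i\Big(e^xh_i(e^{\xi_i+x}v_i)-h_i(e^{r_i}v_i)\Big)\ge\beta_i^t\big(e^{-\rho_i^t/(2L)}-e^{-\rho_i^t/L}\big)\ge\frac{\beta_i^t\rho_i^t}{4L}\ge\beta_i^t|\delta_i| .
$$
So the decrease is at least $\sum_i\beta_i^t\delta_i^2$. Since $\beta_i^t\ge\beta_i^{t+3\eta}$, the claim follows. ∎

**Lemma 2.4.** *A cycle at tolerance $t$ preserves the condition $r(v)\le t+3\eta$.*

*Proof.* A Lower step decreases each $\log v_i$ by at most $1/(4L)$. By Lemma 2.1(1), it increases each $\log y_i$ by at most the same amount. Hence each residual grows by at most $\frac14$, and afterwards $r\le t+2\eta+1$.

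A Raise step does not increase $y$. It therefore decreases $r_i$ by at least $(r_i-t-2\eta)_+/(4L)$. After $\lceil4L\log(1/\eta)\rceil$ such steps, the excess over $t+2\eta$ is at most $\eta$. ∎

*Proof of Theorem 1.1.* Initially $y_i=\sigma_i\le1$ and $\chi_i(1)\in[\frac12,1]$. Thus $r\le0$, $h_i(1)\le 2$, and $V_0\le2m$. By Lemma 2.4, every phase begins with $r\le t$.

Consider one phase, and let $v^{(k)}$ be the point that would be reached after $k$ cycles. Take the vector $\xi$ supplied by Lemma 2.2 at $v^{(0)}$. By Lemma 2.3,
$$
\frac1{16L^2}\sum_{k=0}^{H-1}V_{t+3\eta}(v^{(k)})\le\Phi_\xi(v^{(0)})-\Phi_\xi(v^{(H)})\le V_t(v^{(0)}).
$$
So each phase at least halves the expected value of $V_t(v)$.

Put $\varepsilon_0:=\varepsilon/(10u+20)$. Take $J$ to be a large enough multiple of $\log(m/\varepsilon_0)$, and set $\eta:=\varepsilon_0/(3J)$. The final tolerance is then $\varepsilon_0$. By Markov's inequality, with high probability the final point satisfies
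$$r(v)\le\varepsilon_0\qquad\text{and}\qquad V_{\varepsilon_0}(v)\le\varepsilon_0^3 .$$

Let $w=w(v)$ and $B:=\{i:r_i<-2\varepsilon_0\}$. For $i\in B$ we have $\sigma_i(w)\le\beta_i^{\varepsilon_0}$ and $\rho_i^{\varepsilon_0}\ge\varepsilon_0$. Hence $\sum_{i\in B}\sigma_i(w)\le\varepsilon_0$.

Compute $\hat w$ with $d(\hat w,\varphi_1(w))\le\varepsilon_0$. Then $\hat w\le e^{2\varepsilon_0}w$, and $\hat w_i\ge e^{-3\varepsilon_0}w_i$ for $i\notin B$. Consequently
$$
(1-\varepsilon_0)e^{-3\varepsilon_0}M_w\preceq M_{\hat w}\preceq e^{2\varepsilon_0}M_w,\qquad\text{and so}\qquad d(\tau(\hat w),\tau(w))\le5\varepsilon_0. \tag{2.3}
$$
It follows that
$$d(\hat w,\varphi_1(\hat w))\le\varepsilon_0+5\varepsilon_0\max(1,u/2)\le\log(1+\varepsilon).$$

The algorithm takes $O(J\log(1/\eta))$ steps. The running time now follows from Lemma 2.1(3) and Lemma 1.6. ∎

### 2.3 Estimating Lewis weights

Let $f_i(z)=z^p$ with $p\ge4$, and put $\kappa=p/2-1$. We need the $\sqrt n$ stability bound of [CP15], and we include a short proof.

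**Lemma 2.5.** *Every $w$ satisfies $d(w,w^*)\le(1+\kappa\sqrt n)\,d(w,\varphi_1(w))$.*

*Proof.* Let $\Pi_{ij}:=\sqrt{w_iw_j}\,a_i^\top M_w^{-1}a_j$ and $P_{ij}:=\Pi_{ij}^2/\sigma_i$. As a function of $\log w$, the residual has Jacobian $-(I+\kappa P)$. The matrix $P$ is stochastic, is positive semidefinite on $L^2(\sigma)$, and satisfies $P_{ij}\le\sigma_j$.

If $(I+\kappa P)x=\xi$, these facts give
$$\|Px\|_\infty\le\|x\|_{L^2(\sigma)}\le\|\xi\|_{L^2(\sigma)}\le\sqrt n\|\xi\|_\infty .$$
Hence $\|x\|_\infty\le(1+\kappa\sqrt n)\|\xi\|_\infty$.

Now let $\xi$ be the residual of $w$. Starting from $w$, follow the flow $\frac{d}{dt}\log w=(I+\kappa P)^{-1}\xi$ for unit time. The residual at time $t$ is $(1-t)\xi$, so the flow ends at $w^*$. ∎

*Proof of Theorem 1.5.* Here $q=2$, so $v=w$ and $y=\tau$. We simulate Algorithm 1 with accuracy $c_p\varepsilon/\sqrt n$, for a small constant $c_p$. It has $N=\tilde O_p(1)$ steps, and $\eta^{-2}=\tilde O_p(n/\varepsilon^2)$.

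At step $j$ we use the estimates $\tilde\tau_i=a_i^\top Q_j^{-1}a_i$, where $Q_j$ approximates the current $M_w$ to within $e^{\pm\eta/\kappa}$. We store only the matrices $Q_j$. They determine each $w_i$, which can be recovered by replaying its updates.

Alongside, we maintain an explicit vector $\bar w$. It follows the same updates, using Johnson–Lindenstrauss estimates of $a_i^\top Q_j^{-1}a_i$ that are accurate to within $e^{\pm1/N}$. These estimates cost $\tilde O_p(\mathsf{nnz}(A)+n^\omega)$ per step. An updated value of $\log w_i$ is $1$-Lipschitz in its previous value and $\frac14$-Lipschitz in $\log\tilde\tau_i$. Hence $d(\bar w,w)\le\frac14$ throughout.

To form the next matrix $Q_j$, estimate $\sigma(\bar w)$ to within a constant factor. This also estimates $\sigma(w)$. Sample $\tilde O_p(n/\eta^2)$ rows as in Lemma 1.6, and compute $w_i$ exactly for those rows alone. If they are processed in batches of $n$, this takes time $\tilde O_p(n^\omega/\eta^2)$.

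By (2.3) and Lemma 2.5, the matrix $Q$ formed after the last step satisfies $a_i^\top Q^{-1}a_i=e^{\pm\varepsilon/(2p)}\tau_i(w^*)$ for every $i$. Estimate these values with one more Johnson–Lindenstrauss sketch, of dimension $O_p(\varepsilon^{-2}\log m)$, and raise the results to the power $p/2$. ∎

## 3 The distance between approximate weights

Throughout this section, $\kappa=u/2-1\ge1$.

### 3.1 Moment bounds

Let $w,w'$ be $\alpha$-approximate weights at the same scale. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $M_w^{-1}M_{w'}$, and define
$$
Z(\lambda):=\frac1{2n}\sum_k\big(\mu_k^\lambda+\mu_k^{-\lambda}\big)\ge1 .
$$

**Lemma 3.1.** *There is $B=B(\alpha,\theta,C)\ge1$ such that $Z(\lambda)\le B^\lambda Z(\nu)$ whenever $\nu=\kappa(\lambda-1)-1\ge0$.*

*Proof.* Write $x_i:=\tau_i(w')/\tau_i(w)$, $b:=\alpha^2C$, and $\delta:=\max(0,1-\theta/2)<1$. By (H),
$$
\frac{w_i'}{w_i}\le b\,x_i^\kappa\quad\text{if }x_i\ge1,\qquad \frac{w_i'}{w_i}\le b\,x_i^{-\delta}\quad\text{if }x_i<1 .
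$$
When $x_i\ge1$, we pass to the leverage scores of $w'$:
$$
\sigma_i(w)\Big(\frac{w_i'}{w_i}\Big)^\lambda=\frac{\sigma_i(w')}{x_i}\Big(\frac{w_i'}{w_i}\Big)^{\lambda-1}\le b^\lambda\sigma_i(w')\,x_i^{\nu}.
$$
Now use (1.2), followed by (1.1) for each order of the two weights:
$$
\sum_k\mu_k^\lambda\le b^\lambda\Big(\sum_i\sigma_i(w')x_i^\nu+\sum_i\sigma_i(w)x_i^{-\delta\lambda}\Big)\le b^\lambda\Big(\sum_k\mu_k^{-\nu}+\sum_k\mu_k^{\delta\lambda}\Big).
$$
Add the same inequality with $w$ and $w'$ exchanged. Since $Z(\delta\lambda)\le Z(\lambda)^\delta$, we obtain
$$Z(\lambda)\le b^\lambda\big(Z(\nu)+Z(\lambda)^\delta\big).$$
So either $Z(\lambda)\le2b^\lambda Z(\nu)$ or $Z(\lambda)^{1-\delta}\le2b^\lambda$. In both cases $B=(2b)^{1/(1-\delta)}$ suffices. ∎

*Proof of the upper bounds in Theorem 1.2.* Set $\lambda_0:=0$ and $\lambda_{j+1}:=1+(1+\lambda_j)/\kappa$. This sequence increases, so Lemma 3.1 gives $Z(\lambda_j)\le B^{j\lambda_j}$. Therefore
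$$
\Delta(w,w')\le(2n)^{1/\lambda_j}B^j\qquad\text{for all }j\ge1 .
$$
If $\kappa=1$, then $\lambda_j=2j$, and we take $j=\lceil\sqrt{\log n}\rceil$. If $\kappa>1$, then $\lambda_j=\frac u{u-4}(1-\kappa^{-j})$, and we take $j=\lceil\log_\kappa\log(2n)\rceil$. ∎

### 3.2 An amplifying tree

Now let $f_i(z)=z^u$ and $s=1$. Suppose that nonzero vectors $b_i$ satisfy $\sum_ib_ib_i^\top=I$. Put
$$w_i:=\|b_i\|_2^{2-4/u}\qquad\text{and}\qquad a_i:=b_i/\sqrt{w_i}.$$
Then $M_w=I$ and $w$ is exact. For multipliers $g_i>0$, the residual of $w'=gw$ is
$$
r_i=\kappa\log\frac{\tau_i(w')}{\tau_i(w)}-\log g_i. \tag{3.1}
$$

Our coordinates are the vertices of a rooted tree with levels $0,\dots,K$. Each vertex at level $k<K$ has $D_k\ge2$ children. Given $x_0,\dots,x_K\in(0,1)$, we take the following vectors $b_i$.

- For the root, take $\sqrt{x_0}\,e_{\rm root}$, with multiplier $g_{-1}$.
- For each vertex $v$ at level $k<K$ and each child $c$ of $v$, take the two vectors
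$$\tfrac1{\sqrt2}\Big(\sqrt{(1-x_k)/D_k}\;e_v\pm\sqrt{x_{k+1}}\;e_c\Big),$$
with multiplier $g_k$.
- For each leaf $v$, take $\sqrt{1-x_K}\,e_v$, with multiplier $g_K$.

These vectors satisfy $\sum_ib_ib_i^\top=I$, and there are at most three of them per coordinate. The matrix $M_{w'}$ is diagonal, and its entry at level $k$ is
$$
\mu_k=x_kg_{k-1}+(1-x_k)g_k. \tag{3.2}
$$
By (3.1), the rows with multiplier $g_k$, where $0\le k<K$, have residual zero exactly when
$$
g_k^{1/\kappa}=\frac{\pi_k}{\mu_k}+\frac{1-\pi_k}{\mu_{k+1}},\qquad \pi_k:=\frac{1-x_k}{1-x_k+D_kx_{k+1}}\le\frac1{D_kx_{k+1}}. \tag{3.3}
$$
We solve these equations from the root downward, using the following estimate.

**Lemma 3.2.** *Let $X,Y>0$ and $0<\pi\le\zeta\min(1,X/Y)$, where $\zeta\le\frac14$. The solution $W$ of $X=\pi Y+(1-\pi)W$ is positive, and*
$$|\log(W/X)|\le2\zeta\min\{1,|\log(X/Y)|\}.$$

*Proof.* We have
$$|W/X-1|=\tfrac\pi{1-\pi}|1-Y/X|\le\tfrac43\zeta\big(1-e^{-|\log(X/Y)|}\big)\le\tfrac13 .$$
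Now use $|\log(1+z)|\le\frac32|z|$, which holds for $|z|\le\frac13$. ∎

*Proof of the lower bounds in Theorem 1.2.* Suppose first that $\kappa>1$, and put $\zeta:=\frac1{24}\min(1/\kappa,1-1/\kappa)$. For a parameter $T\ge2$, set
$$\mu_0:=e^T,\qquad g_{-1}:=e^{-\kappa T},\qquad x_0:=\zeta .$$
The root row then has residual zero. Equation (3.2) determines $g_0$, and Lemma 3.2 gives $|\log g_0-T|\le2\zeta$.

Write $t_k:=|\log g_k|$. We maintain the invariant
$$|\log(\mu_k/g_k)|\le\min(1,t_k). \tag{3.4}$$
Given $\mu_k$ and $g_k$, put $R:=g_k^{1+1/\kappa}$ and choose
$$
x_{k+1}:=\frac\zeta e\min(1,1/R),\qquad D_k:=\big\lceil(e/\zeta)^2\max(R,1/R)\big\rceil .
$$
Then $\pi_k\le\frac\zeta e\min(1,R)$. By (3.4), Lemma 3.2 applies to (3.3) with $X/Y=g_k^{1/\kappa}\mu_k$. It yields $\mu_{k+1}>0$ with
$$
\big|\log\mu_{k+1}+\kappa^{-1}\log g_k\big|\le6\zeta\min(1,t_k).
$$
In particular, $\mu_{k+1}/g_k$ is within a factor $e$ of $1/R$. So Lemma 3.2 also applies to (3.2) at level $k+1$. It yields $g_{k+1}>0$ with
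$$|\log(g_{k+1}/\mu_{k+1})|\le6\zeta\min(1,t_k).$$
Combining the two estimates,
$$
|t_{k+1}-t_k/\kappa|\le12\zeta\min(1,t_k). \tag{3.5}
$$
Since $18\zeta\le1/\kappa$, the invariant (3.4) holds at level $k+1$.

By (3.5), the sequence $t_k$ decays geometrically. Stop at the first $K$ with $(1+2\kappa)t_K\le\varepsilon$, so that $K=O(\log(T/\varepsilon))$. The leaf rows have residual $-\kappa\log\mu_K-\log g_K$, whose absolute value is at most $\varepsilon$. All other residuals vanish. Thus $w'$ is $e^\varepsilon$-approximate, and $\Delta(w,w')\ge e^T$.

Inequality (3.5) also gives $t_k\le T\kappa^{-k}+O(1)$. The logarithm of the number of vertices is therefore at most
$$
\log2+\sum_{k<K}\log D_k\le\Big(1+\frac1\kappa\Big)\sum_{k<K}t_k+O(K)\le\frac u{u-4}\,T+O(\log(T/\varepsilon)).
$$
We may thus take $T=(1-4/u)\log n-O(\log(\varepsilon^{-1}\log n))$, and pad the instance with coordinate rows to reach dimension $n$. If this value of $T$ is below $2$, the asserted bound is trivial after adjusting the constant.

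**The case $\kappa=1$.** Take $\zeta:=\varepsilon/100$. On the left side of (3.3), replace $g_k$ by the number whose logarithm is $\log g_k$ moved toward zero by $\varepsilon/4$. The corresponding rows then have residual $\pm\varepsilon/4$.

Choose $x_{k+1}$ and $D_k$ as before. As long as $t_k>\varepsilon/4$, the same two applications of Lemma 3.2 give
$$|\log(\mu_{k+1}/g_{k+1})|\le2\zeta\qquad\text{and}\qquad t_{k+1}\le t_k-\varepsilon/5 .$$
Stop when $t_K\le\varepsilon/4$. The leaf residuals then have absolute value at most $2t_K+2\zeta\le\varepsilon$. Since $K=O(T/\varepsilon)$, the tree has $\exp(O_\varepsilon(T^2))$ vertices. ∎

*Proof of Corollary 1.4.* Replace $a_i$ by $\lambda_ia_i$ and $w_i'$ by $w_i'/\lambda_i^2$. This preserves $M_{w'}$ and the leverage scores, and it adds $p\log\lambda_i$ to the residual. Hence the Lewis weights of a rescaled matrix are the leverage scores of an approximate weight for $A$, and conversely.

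For an approximate weight we have $\sigma_i\asymp\tau_i^{p/2}$. The upper bound therefore follows from Theorem 1.2. In the construction above, the leverage score of the root row changes by the factor $e^{-pT/2}$, which gives the lower bound. ∎

## 4 Weight schemes

### 4.1 Growth at most quartic

At $u=4$, approximate weights are no longer unique up to constants. A change of scale, however, pushes all rows in the same direction, and an off-center box absorbs this push.

*Proof of Theorem 1.3(1).* Define
$$\bar f_i(z):=\sup_{x>0}f_i(x)\min\{(z/x)^\theta,(z/x)^u\}.$$
This function has slopes in $[\theta,u]$ and satisfies $f_i\le\bar f_i\le Cf_i$. It therefore suffices to treat the case $C=1$.

An exact weight at scale $1$ exists by the variational argument of [Lew78, JLLS23]. Indeed, the function
$$
M\mapsto\log\det M+\sum_i\int_0^{a_i^\top M^{-1}a_i}\frac{f_i(\sqrt z)}z\,dz
$$
has compact sublevel sets in the positive definite cone. Its stationarity condition is the fixed-point equation.

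Let $w$ be exact at scale $s$, let $b\in\{2,\frac12\}$, and put $a:=\min(\theta/2,1)$. Consider the box
$$
\mathcal B:=\Big\{w':\ -\tfrac1a\le\log_b(w_i'/w_i)\le\tfrac1a-1\ \text{ for all }i\Big\}.
$$
For $w'\in\mathcal B$, each number $x_i:=\log_b(\tau_i(w')/\tau_i(w))$ lies in the interval $I:=[1-\frac1a,\frac1a]$. Since $u\le4$,
$$
\log_b\big(\varphi_{bs}(w')_i/w_i\big)=\kappa_ix_i-1\qquad\text{for some }\kappa_i\in[a-1,1].
$$
Multiplication by any such $\kappa_i$ maps $I$ into itself. Hence $\varphi_{bs}$ maps $\mathcal B$ into $\mathcal B$.

By Brouwer's theorem, there is an exact weight at scale $bs$ within a factor $2^{1/a}$ of $w$. Repeat this step upward and downward from $s=1$. ∎

### 4.2 Faster growth

Let $u>4$ and $\kappa=u/2-1$, and fix $\alpha\ge2$. We construct an instance of dimension $\exp(O(\log^2\alpha))$ that has no $\alpha$-approximate weight scheme. After padding with coordinate rows, this proves Theorem 1.3(2).

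**Parameters.** Set
$$
\ell:=\log\alpha+(\kappa+1)\log2,\qquad \gamma:=\frac{\kappa-1}{\kappa+1},\qquad G_k:=\sum_{j=0}^k\kappa^j,\qquad \nu_k:=-\sum_{j=0}^k(-\kappa)^j .
$$
The numbers $\nu_k$ alternate in sign and satisfy $\gamma G_k\le|\nu_k|\le G_k$.

Let $J$ be the least integer for which $S_1:=J\log2$ satisfies $\gamma S_1\ge4\ell$. Let $K\ge2$ be the least integer with $\gamma G_{K-1}\ge3\ell$. Define
$$
E_k:=e^{(S_1+\ell)G_k},\qquad B_k:=\lceil4E_k^2\rceil,\qquad \bar\Gamma_k:=B_1\cdots B_k,\qquad\bar\Gamma_0:=1 .
$$

**The instance.** Take a tree with leaves at height $0$ and root at height $K$, in which each vertex of height $k\ge1$ has $B_k^2$ children. There is one coordinate per vertex. Since $S_1$ and $G_K$ are both $O(\ell)$, the dimension is $\exp(O(\ell^2))$. The rows are as follows.

- Each leaf $v$ has the row $e_v$, with loss $z^2$.
- Each vertex $v$ of height $k\ge1$ has, for each child $c$, the row $e_v-e_c$, with loss $\bar\Gamma_{k-1}^{\,1+\kappa}B_k^{-1}z^u$.

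View the weights as conductances, with the leaf rows joining the leaves to a ground vertex. Then $\tau_e$ is the effective resistance across the edge $e$. Let $\Gamma_v$ denote the effective conductance from $v$ to the ground through the subtree of $v$.

**Lemma 4.1.** *Let $w$ be any $\alpha$-approximate weight at scale $e^S$, where $0\le S\le S_1$. For each vertex $v$ of height $k$, and each edge $e$ from $v$ to a child,*
$$
\Big|\log\frac{\Gamma_v}{\bar\Gamma_k}-\nu_kS\Big|\le\ell G_k,\qquad \Big|\log\frac{B_kw_e}{\bar\Gamma_{k-1}}-\nu_kS\Big|\le\ell G_k-\log2. \tag{4.1}
$$

*Proof.* At a leaf, $\Gamma_v$ is the weight of the leaf row, which is within a factor $\alpha$ of $e^{-S}$. This is the case $k=0$.

Let $k\ge1$, and let $e$ join $v$ to its child $c$. By induction, $\Gamma_c$ is within a factor $E_k$ of $\bar\Gamma_{k-1}$. Also, $w_e$ is within a factor $\alpha$ of $\bar\Gamma_{k-1}^{\,1+\kappa}B_k^{-1}\tau_e^\kappa e^{-S}$. Since $\nu_k=-\kappa\nu_{k-1}-1$ and $G_k=\kappa G_{k-1}+1$, the induction hypothesis gives two implications:

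- If $\tau_e\ge1/(2\Gamma_c)$, then $w_e$ obeys its lower bound in (4.1).
- If $\tau_e\le2/\Gamma_c$, then $w_e$ obeys its upper bound in (4.1).

We show that both conditions hold. Let $R_e$ be the resistance from $v$ to the ground after $e$ is deleted. The series and parallel rules give
$$
\frac1{w_e+\Gamma_c}\le\tau_e\le\frac1{\Gamma_c}+R_e. \tag{4.2}
$$
Thus either $w_e\ge\Gamma_c$ or $\tau_e\ge1/(2\Gamma_c)$. In both cases,
$$\min(w_e,\Gamma_c)\ge\frac{\bar\Gamma_{k-1}}{B_kE_k}.$$
The same bound holds for every sibling of $c$. Routing current through the siblings, we obtain
$$
\frac1{R_e}\ge(B_k^2-1)\frac{\bar\Gamma_{k-1}}{2B_kE_k}\ge E_k\bar\Gamma_{k-1}\ge\Gamma_c .
$$
So $\tau_e\le2/\Gamma_c$, and the upper bound on $w_e$ holds. It implies that $w_e\le E_k\bar\Gamma_{k-1}/B_k\le\Gamma_c$. By (4.2) we get $\tau_e\ge1/(2\Gamma_c)$, so the lower bound holds as well.

Finally, $\Gamma_v$ is the sum of $(w_e^{-1}+\Gamma_c^{-1})^{-1}$ over the $B_k^2$ children of $v$. Each summand lies in $[w_e/2,w_e]$, which gives the first inequality of (4.1). ∎

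*Proof of Theorem 1.3(2).* Let $w^{(0)}$ and $w^{(J)}$ be $\alpha$-approximate weights at scales $1$ and $2^J$. Take $k\in\{K-1,K\}$ and an edge $e$ from a vertex of height $k$ to one of its children. By Lemma 4.1, the number $\log(w_e^{(J)}/w_e^{(0)})$ has the sign of $\nu_k$. Its absolute value is at least
$$
(\gamma S_1-2\ell)G_k\ \ge\ \tfrac12\gamma S_1G_k\ \ge\ \tfrac32\ell J\log2\ >\ J\log\alpha .
$$
The signs of $\nu_{K-1}$ and $\nu_K$ differ. So, over $J$ scales, one weight grows by a factor greater than $\alpha^J$, and another shrinks by a factor greater than $\alpha^J$. Neither inequality between consecutive scales can hold throughout. ∎
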